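# Stationary Policies Can Waste Data in Batch Reinforcement Learning: Sharp Bounds on the Value of Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximate policy iteration returns a stationary policy, which suffices when a discounted Markov decision process is known. We show that this restriction can be statistically expensive, whatever learning algorithm is used. We fix the discount factor $\gamma$ and observe one stationary, exponentially α-mixing trajectory of a known behavior policy. We assume that $Q^*$ is realizable, but do not assume all-policy concentrability. First, suppose that there are $M$ actions and at most $2^M$ candidates for $Q^*$, and that the uniform behavior policy has mean action gap at most $\Delta$ at every state, where $1/M\le\Delta\to0$. For fixed $K$ and sample sizes between a large power of $M$ and $M^{o(\log(1/\Delta))}$, the minimax regret of policies with $K$ memory states is $\gamma^{K-1}\Delta/(1-\gamma)$, up to an arbitrarily small relative error. Thus a counter gives any constant-factor improvement on the behavior policy's guarantee with polynomially many samples, while stationary policies need superpolynomially many. Second, suppose that actions are continuous, the behavior density is bounded below, and $Q^*$ is Hölder smooth. We determine the minimax regret of stationary and of unrestricted policies up to logarithmic factors. An accuracy that takes $n$ samples with a counter takes $n^{2+o(1)}$ without one. All upper bounds are attained by minimax average Bellman error minimization followed by best-of-$N$ action selection.**

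***Index Terms*—α-mixing, approximate policy iteration, finite-state controller, minimax loss, minimax regret, reinforcement learning (RL).**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $H$, $\lambda$ | $1/(1-\gamma)$ and $\log(1/\gamma)$. |
| $u_+$ | $\max\{u,0\}$. |
| $V_f(x)$ | $\max_a f(x,a)$. |
| $u\lesssim v$ | $u\le Cv$, with $C$ depending only on fixed model parameters. |
| $\nu_1\le C\nu_2$ | $\nu_1(E)\le C\nu_2(E)$ for every measurable $E$. |

## I. INTRODUCTION

Batch RL aims to turn recorded experience into a good policy. A standard method estimates the optimal action-value function $Q^*$ and then acts greedily. Kang et al. [1] analyze a deep version of this method, in which residual networks are fitted to α-mixing data by the minimax average Bellman error principle of [2]. They pass from estimation to control by error propagation [3], assuming that the data cover the distributions generated by all policies.

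That assumption, all-policy concentrability, is restrictive. If actions are continuous and the sampling law has a density, as in the Hölder analysis of [1], deterministic policies generate singular laws and the coefficient is infinite. With $M$ actions, it can grow by a factor $M$ at each step. Polynomial rates for continuous actions are known under other coverage and regularity conditions [4], [5]. We ask what the last step of the method should be when the data are simply stationary and explore every action. In particular, can it still return a stationary policy?

Memory is known to help in related problems. Nonstationary policies improve the error propagation bounds of approximate dynamic programming by a factor $1/(1-\gamma)$ [6], although a stationary output can obtain a similar improvement under concentrability [2]. Memoryless policies can be suboptimal under partial observation [7], for nonrectangular uncertainty sets [8], and for Bayesian offline objectives [9]. These results concern particular algorithms or a given description of uncertainty. The lower bounds in [10] and [11] do concern sample size, but they do not separate classes of output policies. To our knowledge, the minimax sample cost of requiring a stationary output has not been determined before.

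We determine it in two models.

1. *Improving a nearly optimal uniform behavior policy with $M$ actions.* Over a superpolynomially long range of sample sizes, $K$ memory states reduce the worst-case regret by the factor $\gamma^{K-1}$, and no learner does better (Theorem 1). For $K=1$ there is asymptotically no improvement. The lower bound persists under Bellman completeness and coverage of an optimal policy.
2. *Hölder $Q^*$ with continuous actions and behavior density bounded below.* Up to logarithmic factors, the minimax regret is $e^{-\sqrt{2\Lambda}}$ for unrestricted policies and $e^{-\sqrt\Lambda}$ for stationary ones, where $\Lambda$ is an explicit multiple of $\log n$ (Theorem 2). The number of memory states needed to change the exponent is of order $\sqrt{\log n}$.

The reason is that rewards are discounted while distribution shift accumulates. A policy should therefore exploit its estimate early and return to the behavior policy later. A stationary policy cannot do this if early and late states look alike.

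Several ingredients have precedents. Our critics compare pairs of candidates, as in [12]. Selecting the best of $N$ behavior actions is the rule used in [13]. Products of action likelihood ratios are familiar from trajectory methods [14]. Our lower bounds combine a combination lock [15], randomly concealed state labels as in [10], and a poorly covered state at which the candidates disagree, cf. [11]. Our contribution is the analysis of arbitrary finite-state controllers in such models, together with schedules that match it.

Section II specifies the model and Section III the algorithm. Section IV develops the error analysis, Section V states the main theorems, and Section VI concludes. All proofs are in the Appendix.

## II. BACKGROUND

### A. Markov Decision Process

Consider a Markov decision process (MDP) with Borel state space $\mathcal X$, action space $\mathcal A$, rewards in $[0,1]$, and fixed discount $\gamma\in(0,1)$. Either $\mathcal A$ is finite, or it is a cube and the action-value functions considered are continuous. The optimality operator is
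$$\mathcal T^*f(x,a)=\mathbb E[R+\gamma V_f(X')\mid X=x,A=a].$$
Its fixed point is $Q^*$, and we write $V^*=V_{Q^*}$.

The learner observes $Z_i=(X_i,A_i,R_i,X_{i+1})$, $1\le i\le n$, generated by a known behavior policy $b(da\mid x)$. The trajectory is stationary, with unknown state law $\nu$ and state-action law $\mu$. Its mixing coefficients satisfy
$$\alpha(k):=\sup_t\ \sup_{E\in\sigma(Z_i:i\le t),\,E'\in\sigma(Z_i:i\ge t+k)}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le e^{-c_0k} \tag{1}$$
for a fixed $c_0\in(0,1/3]$.

A policy $\pi$ is evaluated on a new run started at $X_0\sim\nu$. Define the action gap $G=V^*-Q^*\ge0$. Telescoping the Bellman equation gives, for every history-dependent policy,
$$\operatorname{Reg}(\pi):=\mathbb E V^*(X_0)-\mathbb E_\pi\sum_{k\ge0}\gamma^kR_k=\sum_{k\ge0}\gamma^k\,\mathbb E_\pi G(X_k,A_k). \tag{2}$$
The terms with $k\ge h$ sum to at most $\gamma^hH$.

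### B. Policies With Finite Memory

*Definition 1 (Controller):* A $K$-state controller has a memory $z\in\{1,\dots,K\}$ with an arbitrary initial law. At state $x$, it draws an action $a$ from a kernel depending on $(z,x)$. After receiving the reward $R$, it draws its next memory from a kernel depending on $(z,x,a,R)$. Neither kernel depends on time.

The case $K=1$ consists of all randomized stationary policies. For a class of problems, let
$$\mathfrak R_n^K=\inf_{\widehat\pi}\ \sup_{\text{problems}}\ \mathbb E\operatorname{Reg}(\widehat\pi),$$
where the infimum is over all randomized learners that return a $K$-state controller. Drawing a controller from a mixture before deployment is therefore allowed. Define $\mathfrak R_n^\infty$ in the same way, with all history-dependent policies permitted.

## III. MINIMAX ESTIMATION WITH SCHEDULED ACTION SELECTION

The algorithm takes a tolerance $\tau\in(0,1]$ and a finite class $\mathcal F$ of functions from $\mathcal X\times\mathcal A$ to $[0,H]$. Its critics are
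$$\mathcal O=\big\{\operatorname{sign}(f-f')\,\mathbf 1\{|f-f'|>t\}:\ f,f'\in\mathcal F,\ t\in\tau\mathbb Z\cap[0,H]\big\}.$$
Write $\delta_f(Z)=f(X,A)-R-\gamma V_f(X')$ for the Bellman residual, and let
$$\widehat f\in\arg\min_{f\in\mathcal F}\max_{O\in\mathcal O}\frac1n\sum_{i=1}^n\big[O(X_i,A_i)\delta_f(Z_i)-\tau|O(X_i,A_i)|\big]. \tag{3}$$

**Algorithm 1** Scheduled Best-of-$N$ Control

1. Input: the data, $\mathcal F$, $\tau$, and positive integers $N_0,N_1,\dots$.
2. Compute $\widehat f$ from (3).
3. Output: the policy that, at time $k$ and state $x$, draws $N_k$ independent actions from $b(\cdot\mid x)$ and plays one that maximizes $\widehat f(x,\cdot)$.

If the schedule is constant from time $K-1$ onward, the output is a $K$-state controller whose memory is a counter. The analysis uses the following condition, which we will verify in both models.

*Assumption 1:* Some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-Q^*\|_\infty\le\tau/4$. For a function $g$, and all $f\in\mathcal F$, $x\in\mathcal X$ and $N\ge1$,
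$$V_f(x)-\mathbb E\max_{i\le N}f(x,a_i)\le g(N),\qquad a_i\overset{\rm iid}\sim b(\cdot\mid x).$$

## IV. ERROR ANALYSIS

We measure estimation error through the nonincreasing function
$$\Phi(t)=\int\big(|\widehat f-f^\circ|-t\big)_+\,d\mu .$$
The next bound replaces the concentration coefficients by the schedule.

*Proposition 1 (Error Propagation):* Under Assumption 1, conditionally on the data, the output of Algorithm 1 satisfies, for all $k\ge0$ and $t\ge0$,
$$\mathbb E\,G(X_k,A_k)\le g(N_k)+\tau+2t+2N_0\cdots N_k\,\Phi(t). \tag{4}$$

### A. Statistical Error

The threshold critics give a recursion for $\Phi$ that needs no completeness assumption.

*Lemma 1:* Under (1) and Assumption 1, with probability at least $1-1/n$,
$$\Phi\big(\gamma(t+g(N))+3\tau\big)\le\gamma N\Phi(t)+w\qquad\text{for all }t\ge0,\ N\ge1. \tag{5}$$
Here $n\ge2$ and
$$w=\frac{C\log(2n|\mathcal F||\mathcal O|)\log^2n}{n\tau},$$
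with $C$ depending only on $\gamma$ and $c_0$.

### B. Limits of Finite Memory

The lower bounds use MDPs in which unfamiliar states do not reveal how far a run has progressed.

*Definition 2 (Masked MDP):* Take finitely many ordinary labels, a trap label $\dagger$, and a kernel $p(\cdot\mid s,a)$ on labels. Each ordinary label has $J$ slots, and the trap has one. A transition draws a label from $p$ and then a uniform slot of that label. All ordinary slots have the same deterministic reward function of the action. The behavior policy is uniform, and there is a law $p_0$ such that
$$\int p(\cdot\mid s,a)\,b(da)\ge p_0/2\qquad\text{for every }s. \tag{6}$$
All ordinary slots, and optionally the trap slot, are *hidden*: they are identified with a fixed finite set $\mathcal X_0$ of states by a uniformly random bijection.

Each bijection defines a fully observed MDP, and the average regret over bijections is a lower bound on the worst-case regret. The *ideal run* of a controller has the same initial label law, label dynamics and rewards. However, at every visit to a hidden slot, it shows the controller a new independent uniform point of $\mathcal X_0$.

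*Lemma 2:* A masked MDP satisfies (1). The event $E$ that the data avoid the trap has probability at least $1-(n+1)\nu(\dagger)$. Condition on the data, their slots and the learner's randomness, and suppose that $E$ holds. Stop the true and ideal runs after $T$ actions or after the first action at the trap, whichever comes first. Their laws then differ in total variation by at most
$$2T(n+1+T)/J. \tag{7}$$

Until the trap is reached, the memory in an ideal run is a time-homogeneous Markov chain. A small chain cannot reliably postpone an event.

*Lemma 3:* Let a time-homogeneous Markov chain on $K$ states be killed at each step with a probability depending on its state. Let $U\ge1$ be the step at which it is killed. For every $m\ge K$,
$$\mathbb P(U\le K)\ge\Big(\frac K{em}\Big)^K\mathbb P(U\le m).$$

## V. MINIMAX ERROR BOUNDS

In the *finite-action model*, there are $M$ actions and $b$ is uniform. The learner is given a class $\mathcal F\ni Q^*$ with $|\mathcal F|\le2^M$, and a number $\Delta\in[1/M,1]$ such that
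$$\frac1M\sum_aG(x,a)\le\Delta\qquad\text{for every }x. \tag{8}$$
By (2), the behavior policy has regret at most $H\Delta$. This guarantee requires no data.

**Theorem 1:** In the finite-action model, fix an integer $K\ge1$ and a number $\eta>0$.

1. There are $u$ and $M_0$, depending only on $K,\eta,\gamma,c_0$, such that $M\ge M_0$ and $n\ge M^u$ imply
$$\mathfrak R_n^K\le(\gamma^{K-1}+\eta)H\Delta .$$
2. If $\Delta\to0$ and $\log n=o\big(\log M\cdot\log(1/\Delta)\big)$, then
$$\mathfrak R_n^K\ge(\gamma^{K-1}-o(1))H\Delta .$$
This remains true if we also require that $\mathcal T^*\mathcal F\subseteq\mathcal F$, and that some optimal stationary policy has state law at most $2\nu$ at every time.
3. If $\Delta\to0$ and $\log n\ge(1+\eta)\lambda^{-1}\log M\cdot\log(1/\Delta)$, then $\mathfrak R_n^1=o(H\Delta)$.

*Remark 1:* Take $\Delta=1/M$ and fix $\theta\in(0,1)$. A counter of constant size guarantees regret $\theta H\Delta$ with $M^{O(1)}$ samples. For stationary policies, the sample complexity is $M^{\Theta(\log M)}$. When $\theta>\gamma$, one bit of memory already gives this separation. The counter gathers no information during deployment, yet in the range of parts 1 and 2 it asymptotically matches every adaptive controller of the same size.

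In the *Hölder model*, $\mathcal X=[0,1]^{d_X}$, $\mathcal A=[0,1]^{d_A}$, and $b$ has density at least $b_0\in(0,1]$. The function $Q^*$ lies in the Hölder ball $\mathcal H^\zeta$ of radius $B$ used in [1]. That is, its derivatives through order $\lceil\zeta\rceil-1$ are bounded by $B$, and those of that order are $(\zeta-\lceil\zeta\rceil+1)$-Hölder with constant $B$ in the maximum norm. The parameters $d_X,d_A\ge1$ and $\zeta,B,b_0>0$ are fixed. No regularity is imposed on the transition kernel or on $\nu$. Set
$$\beta=\min\{\zeta,1\},\qquad\kappa=\frac{d_A}\beta,\qquad\Lambda=\frac{\lambda\log n}\kappa .$$

**Theorem 2:** In the Hölder model, for all sufficiently large $n$,
$$e^{-\sqrt{2\Lambda}}\lesssim\mathfrak R_n^\infty\lesssim e^{-\sqrt{2\Lambda}}\log n, \tag{9}$$
$$\frac{e^{-\sqrt\Lambda}}{\sqrt{\log n}}\lesssim\mathfrak R_n^1\lesssim e^{-\sqrt\Lambda}\log n. \tag{10}$$
A counter with at most $\sqrt{2\Lambda}/\lambda$ states attains the upper bound in (9). With $m=\lceil\sqrt\Lambda/\lambda\rceil$, every $1\le K\le m$ satisfies
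$$\mathfrak R_n^K\gtrsim e^{-\sqrt\Lambda}\Big(\frac{\gamma K}{em}\Big)^K. \tag{11}$$
In particular, $\mathfrak R_n^K=e^{-(1+o(1))\sqrt\Lambda}$ whenever $K=o(\sqrt{\log n})$.

*Remark 2:* Regret $\varepsilon$ takes $\exp\{(\kappa/(2\lambda)+o(1))\log^2(1/\varepsilon)\}$ samples, and requiring a stationary output doubles the exponent. Neither the state dimension nor smoothness beyond Lipschitz continuity affects the leading term.

*Remark 3:* In all our hard instances, $V^*$ is a known constant on the support of $\nu$. The function $Q^*$ is known before any data arrive, except on a set of $\mu$-measure at most $1/n$. The separations therefore arise in passing from an accurate estimate to a policy.

## VI. CONCLUSION

Without all-policy concentrability, the form of the output policy can determine the sample complexity of batch RL. In the two models studied here, a counter saves a superpolynomial factor or reduces the required sample size to roughly its square root. No choice of estimator recovers these savings for a stationary output.

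The results are statistical. We do not give an efficient solver for (3), and our constants depend on the discount factor. The exact exponent in the Hölder model for $K$ equal to a small constant times $\sqrt{\log n}$ remains open.

## APPENDIX

Throughout, write $\mathsf e=|\widehat f-f^\circ|$. For $a_1,\dots,a_N$ drawn from $b(\cdot\mid x)$ and $t\ge0$,
$$\mathbb E\max_{i\le N}\mathsf e(x,a_i)\le t+N\int(\mathsf e(x,a)-t)_+\,b(da\mid x). \tag{12}$$

### A. Proof of Proposition 1

The action at time $k$ is one of $N_k$ draws from $b$, so its conditional law is at most $N_kb$. Since $\nu$ is invariant under $b$, induction shows that the law of $X_k$ is at most $N_0\cdots N_{k-1}\nu$.

If $\widehat a$ maximizes $\widehat f(x,\cdot)$ among the draws, then
$$G(x,\widehat a)\le\frac\tau2+V_{f^\circ}(x)-\max_if^\circ(x,a_i)+2\max_i\mathsf e(x,a_i).$$
Apply Assumption 1 and (12), and integrate over $X_k$. □

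### B. Proof of Lemma 1

We use the Bernstein inequality of [16, Theorem 2]. For a centered stationary sequence $(W_i)$ bounded by $L$ and satisfying (1), and for $n\ge2$,
$$\mathbb P\Big(\Big|\sum_{i\le n}W_i\Big|\ge y\Big)\le2\exp\Big(-\frac{cy^2}{nv^2+L^2+yL\log^2n}\Big),$$
where $c$ depends on $c_0$ and $v^2=\operatorname{Var}W_1+2\sum_{j\ge1}|\operatorname{Cov}(W_1,W_{1+j})|$.

Let $Y=O\delta_f-\tau|O|$, so that $|Y|\le(H+1)|O|$. The covariance of $Y$ at lag $j$ is at most a constant times $\min\{\mathbb E|O|,\alpha(j)\}$. Hence $v^2\lesssim\mathbb E|O|\log n+1/n$.

Put $\xi=\log(2n|\mathcal F||\mathcal O|)$, and let $\overline Y$ be the sample mean. By a union bound, with probability at least $1-1/n$, all pairs $(f,O)$ satisfy
$$|\overline Y-\mathbb EY|\le C'\sqrt{\frac{\xi\,\mathbb E|O|\log n}n}+C'\frac{\xi\log^2n}n\le\frac\tau2\mathbb E|O|+\frac w2. \tag{13}$$
We work on this event.

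Since $\mathbb E[\delta_{Q^*}\mid X,A]=0$, we have $|\mathbb E[O\delta_{f^\circ}]|\le\frac\tau2\mathbb E|O|$. By (13), the objective in (3) is at most $w/2$ at $f^\circ$, and hence also at $\widehat f$. Applying (13) to $\widehat f$ gives $\mathbb E[O\delta_{\widehat f}]\le\frac{3\tau}2\mathbb E|O|+w$, where the expectation holds $\widehat f$ fixed. Therefore
$$\mathbb E[O(\delta_{\widehat f}-\delta_{f^\circ})]\le2\tau\mathbb E|O|+w\qquad(O\in\mathcal O). \tag{14}$$

Let $D=|V_{\widehat f}-V_{f^\circ}|$. For a grid point $t'\in[0,H]$, the critic $O=\operatorname{sign}(\widehat f-f^\circ)\mathbf 1\{\mathsf e>t'\}$ satisfies
$$O(\delta_{\widehat f}-\delta_{f^\circ})\ge\mathbf 1\{\mathsf e>t'\}\big(\mathsf e-\gamma D(X')\big).$$
Because $X'\sim\nu$, (14) yields
$$\Phi(t')\le\int(\gamma D+2\tau-t')_+\,d\nu+w.$$
This also holds for $t'>H$, where $\Phi(t')=0$. Given $s\ge0$, choose $t'\in\tau\mathbb Z\cap[\gamma s+2\tau,\gamma s+3\tau]$. We obtain
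$$\Phi(\gamma s+3\tau)\le\gamma\int(D-s)_+\,d\nu+w. \tag{15}$$

Assumption 1, applied to both $\widehat f$ and $f^\circ$, gives $D(x)\le g(N)+\mathbb E\max_{i\le N}\mathsf e(x,a_i)$. By (12), it follows that $\int(D-t-g(N))_+\,d\nu\le N\Phi(t)$. Take $s=t+g(N)$ in (15). □

### C. Proof of Lemma 2

By (6), two copies of the behavior chain can be coupled with probability at least $1/2$ at each step. Thus the stationary law is unique, and
$$\alpha(k)\le\min\{1/4,2^{-(k-1)}\}\le e^{-k/3}.$$
The bound on $\mathbb P(E)$ is a union bound over the $n+1$ observed states.

The slots, actions and rewards in the data are independent of the bijection. After conditioning, the bijection is therefore uniform subject to at most $n+1$ revealed values. Reveal further values as the new run needs them.

At each ordinary label, including the initial one, the slot is uniform among $J$ choices. It has been revealed before with probability at most $(n+1+T)/J$. On $E$, a hidden trap slot is unrevealed at its first visit. The state of an unrevealed slot is uniform on the unused points of $\mathcal X_0$. This law is within $(n+1+T)/|\mathcal X_0|\le(n+1+T)/J$ of the uniform law on $\mathcal X_0$. Coupling the runs step by step proves (7). □

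### D. Proof of Lemma 3

Decompose a path killed by step $m$ as follows. Let $v_1$ be its first state, and remove the closed walk ending at its last visit to $v_1$. Let $v_2$ be the next state, and repeat. This leaves a killed path through distinct states $v_1,\dots,v_r$, with $r\le K$. The removed walks have lengths $l_i\ge0$ with $\sum_il_i\le m-r$.

The probability of the original path is that of the reduced path times the weights of the closed walks. The closed walks of a given length at a given state have total weight at most one. There are $\binom mr\le(em/K)^K$ choices of lengths. Finally, the reduced paths have total probability at most $\mathbb P(U\le K)$. □

### E. Proof of Theorem 1

**Upper bounds.** Delete from $\mathcal F$ every function that is not $[0,H]$-valued or that violates $V_f(x)-M^{-1}\sum_af(x,a)\le\Delta$ at some state. The function $f^\circ=Q^*$ remains. Set $\tau=M^{-3}$ and $N=\lceil3M\log M\rceil$. A given action is missed by $N$ draws with probability at most $\tau$. Hence Assumption 1 holds with $g(1)=\Delta$ and $g(N)=H\tau$. Also, $w\lesssim M^4\log^3n/n$.

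Work on the event of Lemma 1. Its complement contributes at most $H/n$ to the expected regret.

The number $t_0=H(\Delta+3\tau)\le4H\Delta$ satisfies $\gamma(t_0+\Delta)+3\tau\le t_0$. Using (5) with one draw gives $\Phi(t_0)\le\gamma\Phi(t_0)+w$, so $\Phi(t_0)\le Hw$. Now define $t_{j+1}=\gamma(t_j+H\tau)+3\tau$. Using (5) with $N$ draws gives
$$t_j\le4\gamma^jH\Delta+H(H+3)\tau,\qquad\Phi(t_j)\le H(2N)^jw.$$
If $N_k=N$ for $k<h$, Proposition 1 therefore implies, for every $j\ge0$,
$$\sum_{k<h}\gamma^k\,\mathbb EG(X_k,A_k)\le8H^2\gamma^j\Delta+CM^{-3}+C(2N)^{h+j}w. \tag{16}$$

For part 1, take $h=K-1$ and $N_k=1$ for $k\ge h$. This is a $K$-state controller. By (8), the times $k\ge h$ contribute at most $\gamma^{K-1}H\Delta$. Fix $j$ with $8H\gamma^j\le\eta/2$. If $n\ge M^u$ for a sufficiently large fixed $u$, all remaining terms are $o(1/M)$. Since $\Delta\ge1/M$, part 1 follows.

For part 3, take $N_k=N$ for all $k$, and set
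$$j=\big\lceil\sqrt{\log(1/\Delta)}\,\big\rceil,\qquad h=\lceil\lambda^{-1}\log(1/\Delta)\rceil+j.$$
The times $k\ge h$ contribute at most $\gamma^hH\le\gamma^jH\Delta=o(\Delta)$. Moreover,
$$(h+j)\log(2N)=(1+o(1))\lambda^{-1}\log M\cdot\log(1/\Delta).$$
Under the assumed bound on $n$, the right side of (16) and $H/n$ are both $o(\Delta)$. This proves part 3.

**The hard instance.** For part 2, let
$$m=K+1+\Big\lceil\frac{\log(n+1)}{\log M}\Big\rceil=o(\log(1/\Delta)),\qquad J=2M^3(n+1+M).$$
We use a masked MDP with a hidden trap. The ordinary labels are pairs $(i,\sigma)$, with level $i\in\{0,\dots,m\}$ and key $\sigma\in\{1,2\}$. The key is redrawn uniformly at every step. Levels move as follows.

- From $i<m$, move to level $0$ with probability $1/2$, and otherwise to level $i+\mathbf 1\{a=\sigma\}$.
- From $m$, move to $0$, $m$ or $\dagger$ with probabilities $1/2$, $1/4$ and $1/4$.
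- From $\dagger$, move to level $0$.

Condition (6) holds. Call actions $1$ and $2$ *marked*. At ordinary states, marked actions pay $1$ and the others pay $1-\Delta$. At the trap, marked actions pay $1/2$ and the others pay $1$.

Thus $V^*\equiv H$, the function $Q^*$ equals the reward plus $\gamma H$, and (8) holds. It depends only on the location of the trap. Let $\mathcal F$ contain one function for each possible location. Then $|\mathcal F|=2(m+1)J+1\le2^M$ eventually. Every $f\in\mathcal F$ has $V_f\equiv H$, so $\mathcal T^*f=Q^*\in\mathcal F$.

The balance equations for the stationary level probabilities give
$$\nu_i=\frac{\nu_{i-1}}{M+1}\quad(1\le i<m),\qquad\nu_m=\frac{2\nu_{m-1}}{3M},\qquad\nu(\dagger)=\frac{\nu_m}4 .$$
Hence $\nu_0\ge1-2/M$ and $(n+1)\nu(\dagger)\le1/M$.

Consider the policy that plays $3-\sigma$ at ordinary states and $3$ at the trap. It is optimal and never raises the level. Started from $\nu$, it gives each positive level and the trap at most their stationary mass. Its state is uniform within each level, and $\nu_0\ge1/2$. Its state law is therefore at most $2\nu$ at every time.

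**Regret of an arbitrary controller.** Apply Lemma 2 with horizon $M$. The event $E$ has probability $1-o(1)$, and the distance (7) is $M^{-2}$. All gaps are at most one, so passing to the stopped ideal run costs at most $HM^{-2}=o(\Delta)$ in (2). It suffices to bound the regret of that run uniformly over controllers.

Form a directed graph on the memory states. For each pair $(z,z')$, include a marked and an unmarked edge. The weight of an edge is the probability of playing that type of action and moving from $z$ to $z'$, given a uniform state and the ordinary reward. Set
$$T=(m+3)K,\qquad q=\frac4\gamma\,\Delta^{1/(2T+2)}.$$
Since $T=o(\log(1/\Delta))$, we have $q\to0$. Call a path *heavy* if its initial memory has probability at least $q$ and all its edges have weight at least $q$.

*Case 1: some heavy path has $K$ marked edges.* Among the starting vertices of these edges and the endpoint of the last one, two coincide. Hence a marked edge lies on a cycle of edges of weight at least $q$, and this cycle is reachable by a heavy path. Taking shortest connecting paths and repeating the cycle, we obtain a heavy path of length at most $T$ that ends with its $(m+2)$th marked edge.

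Consider the event that the run starts at level $0$, the controller follows this path, and the environment behaves as follows. There is no reset, and each of the first $m$ marked actions matches the key. The level then stays at $m$, and the run enters the trap just before the last marked action. This is possible because the $(m+1)$th marked action is taken at level $m$.

In the ideal run, each key is independent of the controller's action. Every required move of the environment thus has conditional probability at least $1/4$. The event has probability at least $\frac12q^{T+1}4^{-T}$, and it incurs gap $1/2$ before time $T\le M$. The regret is therefore at least
$$\tfrac14(\gamma q/4)^{T+1}=\tfrac14\sqrt\Delta ,$$
which eventually exceeds $H\Delta$.

*Case 2: every heavy path has at most $K-1$ marked edges.* Let $T_1=\lceil q^{-1/2}\rceil$. Then $T_1\to\infty$, and $T_1\le M$ eventually. Consider the event that the run starts at level $0$ and follows a heavy path for $T_1$ steps. Along such a path the level stays below $m$, so the trap is not reached. By a union bound, this event has probability at least
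$$1-2/M-Kq-2KqT_1=1-o(1).$$
On it, all but at most $K-1$ of the first $T_1$ actions have gap $\Delta$. Their discounted gaps sum to at least
$$\Delta\Big(\sum_{k<T_1}\gamma^k-\sum_{k<K-1}\gamma^k\Big)=H\Delta\,(\gamma^{K-1}-\gamma^{T_1}).$$
The two cases prove part 2. □

### F. Proof of Theorem 2

**Upper bounds.** Let $\varepsilon=\tau=e^{-\ell}$, where $\ell$ is of order $\sqrt{\log n}$ and is chosen below. The ball $\mathcal H^\zeta$ contains a uniform $\tau/4$-net of log-cardinality $O(\tau^{-(d_X+d_A)/\zeta})$ [17]. Clip its members to $[0,H]$ to obtain $\mathcal F$. Then $\log(nw)=O(\ell)$.

Every $f\in\mathcal F$ satisfies $|f(x,a)-f(x,a')|\le d_AB\|a-a'\|_\infty^\beta$. For $v\le1$, some cube of side $v$ inside $\mathcal A$ contains a maximizer of $f(x,\cdot)$. Hence the best of $N$ draws loses more than $d_ABv^\beta$ with probability at most $\exp(-Nb_0v^{d_A})$. The loss never exceeds $d_AB$, so integration gives Assumption 1 with $g(N)=CN^{-1/\kappa}$.

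Set
$$h=\lceil\ell/\lambda\rceil,\qquad N_k=\big\lceil(\gamma^k/\varepsilon)^\kappa\big\rceil .$$
Then $\gamma^kg(N_k)\lesssim\varepsilon$, and $N_k=1$ for $k\ge h$. Define $t_{h-1}=H$ and, backward in $k$,
$$t_k=\gamma\big(t_{k+1}+g(N_{k+1})\big)+3\tau .$$
Since $\Phi(H)=0$, on the event of Lemma 1 we have, for $k<h$,
$$\gamma^kt_k\lesssim h\varepsilon,\qquad\Phi(t_k)\le hwN_{k+1}\cdots N_{h-1}.$$
Run Algorithm 1 with any schedule $N_k'\ge N_k$. Apply (4) with $t=t_k$ for $k<h$, and bound the later times by $\gamma^hH\le H\varepsilon$. This gives
$$\mathbb E\operatorname{Reg}\lesssim h^2\Big(\varepsilon+w\prod_{k<h}N_k'\Big)+\frac1n. \tag{17}$$

For $N_k'=N_k$,
$$\log\prod_{k<h}N_k'\le\sum_{k<h}\big(\kappa(\ell-\lambda k)+\log2\big)=\frac{\kappa\ell^2}{2\lambda}+O(\ell).$$
Take $\ell=\sqrt{2\Lambda}-C_1$. Then $\log n\ge\kappa\ell^2/(2\lambda)+\kappa C_1\ell/\lambda$, so $w\prod_{k<h}N_k'\le\varepsilon$ when the constant $C_1$ is large enough. Since $h^2\lesssim\log n$, (17) gives the upper bound in (9). If $C_1\ge2\lambda$, the counter has $h+1\le\sqrt{2\Lambda}/\lambda$ states.

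For the stationary schedule $N_k'=N_0$, the logarithm of the product is $\kappa\ell^2/\lambda+O(\ell)$. Taking $\ell=\sqrt\Lambda-C_1$ gives the upper bound in (10) in the same way.

**The hard instances.** Use a masked MDP with ordinary labels $0,\dots,m-1$ and $\mathcal X_0\subset\{x:x_1\le1/2\}$. The trap is label $m$. It is not hidden and is located at a point with $x_1=1$.

Let $\chi:\mathcal X\to[0,1]$ be a fixed smooth function, equal to zero for $x_1\le1/2$ and to one for $x_1=1$. Put $\psi(a)=(d_A^{-1}\sum_ia_i)^\beta$. For an independent uniform bit $\theta\in\{0,1\}$, the reward is
$$r_\theta(x,a)=r_0\big[1-\psi(a)+\theta\chi(x)(2\psi(a)-1)\big].$$

Given $s_0,\dots,s_{m-1}\in(0,1]$, let $c_1=(2d_A)^{-\beta}$ and define the gates
$$\Gamma_k=\{a:\psi(a)\le c_1s_k\}.$$
From label $k<m$, an action in $\Gamma_k$ leads to label $k+1$, and any other action leads to label $0$. The trap and all unused points of $\mathcal X$ lead to label $0$.

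Each $\Gamma_k$ lies in $[0,s_k^{1/\beta}/2]^{d_A}$, so its volume is at most $s_k^\kappa/2$. Hence (6) holds, label $0$ has stationary probability at least $1/2$, and
$$\nu(\dagger)\le2^{-m}\prod_{k<m}s_k^\kappa. \tag{18}$$

The maximal reward is $r_0$ at every possible next state. Thus $Q^*=r_\theta+\gamma r_0H$ on the whole cube. This function belongs to $\mathcal H^\zeta$ for a small fixed $r_0\in(0,1]$, independently of the gates and the bijection.

At an ordinary label, missing gate $k$ incurs gap at least $c_1r_0s_k$. At the trap, every action has gap $r_0/2$ on average over $\theta$. On $E$, the data carry no information about $\theta$. Neither does the new run before its first action at the trap.

**Unrestricted policies.** Take $m=\lceil\sqrt{2\Lambda}/\lambda\rceil$ and $s_k=\gamma^{m-k}$. By (18),
$$\nu(\dagger)\le2^{-m}e^{-\kappa\lambda m^2/2}\le2^{-m}/n,$$
so $\mathbb P(E)\ge1/2$ for large $n$.

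A run from label $0$ either first misses a gate at some time $k<m$, or reaches the trap at time $m$. In the first case, its discounted gap is at least $\gamma^kc_1r_0s_k=c_1r_0\gamma^m$. In the second, on $E$, its average discounted gap is $r_0\gamma^m/2$. Therefore $\mathfrak R_n^\infty\gtrsim\gamma^m\gtrsim e^{-\sqrt{2\Lambda}}$.

**Finite memory.** Take $m=\lceil\sqrt\Lambda/\lambda\rceil$ and $s_k=s=e^{-\sqrt\Lambda}$ for all $k$. Since $s^{\kappa m}\le1/n$, (18) again gives $\mathbb P(E)\ge1/2$. By Lemma 2 with $T=m+1$ and $J$ arbitrarily large, it suffices to analyze the ideal run from label $0$.

All gates now coincide. Consider the memory chain driven by uniform states and ordinary rewards, and kill it when the action first misses the gate. Let $U$ be the killing step.

If $\mathbb P(U\le m)\le1/2$, the run reaches the trap at time $m$ with probability at least $1/2$. Its average regret is then at least $r_0\gamma^m/4\gtrsim s$.

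Otherwise, Lemma 3 gives $\mathbb P(U\le K)\ge\frac12(K/(em))^K$. The regret is then at least
$$\tfrac12\,c_1r_0\,s\,\gamma^K\Big(\frac K{em}\Big)^K.$$

This proves (11), and $K=1$ gives the lower bound in (10). Finally, $K=o(m)$ implies $K\log(em/(\gamma K))=o(m)$. Together with $\mathfrak R_n^K\le\mathfrak R_n^1$, this proves the last assertion. □

## REFERENCES

[1] L. Kang, Y. Liu, Y. Luo, J. Z. Yang, H. Yuan, and C. Zhu, "Approximate policy iteration with deep minimax average Bellman error minimization," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2023.3346992.

[2] T. Xie and N. Jiang, "Q* approximation schemes for batch reinforcement learning: A theoretical comparison," in *Proc. UAI*, 2020.

[3] A. Antos, C. Szepesvári, and R. Munos, "Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path," *Mach. Learn.*, vol. 71, pp. 89–129, 2008.

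[4] A. Antos, R. Munos, and C. Szepesvári, "Fitted Q-iteration in continuous action-space MDPs," in *Proc. NIPS*, 2007.

[5] M. Haußmann, M. M. Çelikok, and M. Kandemir, "Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates," 2026, *arXiv:2605.05791*.

[6] B. Scherrer and B. Lesner, "On the use of non-stationary policies for stationary infinite-horizon Markov decision processes," in *Proc. NIPS*, 2012.

[7] S. P. Singh, T. Jaakkola, and M. I. Jordan, "Learning without state-estimation in partially observable Markovian decision processes," in *Proc. ICML*, 1994.

[8] W. Wiesemann, D. Kuhn, and B. Rustem, "Robust Markov decision processes," *Math. Oper. Res.*, vol. 38, pp. 153–183, 2013.

[9] D. Ghosh, A. Ajay, P. Agrawal, and S. Levine, "Offline RL policies should be trained to be adaptive," in *Proc. ICML*, 2022.

[10] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," 2021, *arXiv:2111.10919*.

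[11] H. Liu, B. Snyder, and C.-Y. Wei, "On the complexity of offline reinforcement learning with Q*-approximation and partial coverage," 2026, *arXiv:2602.12107*.

[12] T. Xie and N. Jiang, "Batch value-function approximation with only realizability," in *Proc. ICML*, 2021.

[13] S. K. S. Ghasemipour, D. Schuurmans, and S. S. Gu, "EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL," in *Proc. ICML*, 2021.

[14] M. Kearns, Y. Mansour, and A. Y. Ng, "Approximate planning in large POMDPs via reusable trajectories," in *Proc. NIPS*, 1999.

[15] S. Koenig and R. G. Simmons, "Complexity analysis of real-time reinforcement learning," in *Proc. AAAI*, 1993.

[16] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," in *High Dimensional Probability V*, IMS Collections, vol. 5, 2009, pp. 273–292.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. New York, NY, USA: Springer, 1996, Theorem 2.7.1.
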